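# COMMUNICATION ROUNDS OF PARALLEL METHODS FOR NONSMOOTH CONVEX OPTIMIZATION WITH A SIMPLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge2$ users who minimize the average of private, convex, 1-Lipschitz functions over the unit ball of $\mathbb R^N$. They may use randomization and unlimited local computation, and they may exchange $\exp(N^{o(1)})$ bits in total. We prove that accuracy $\varepsilon\le10^{-7}$ requires $\Omega(\min\{1/\varepsilon,\ N^{1/2-o(1)}\log(1/\varepsilon)\})$ rounds of communication. No oracle model or linear-span condition is assumed. A parallel proximal method attains this bound up to a constant when $\varepsilon\ge N^{-1/2+\delta}$ for a fixed $\delta>0$. The better of that method and an interior-point method attains it up to a factor $N^{o(1)}$ when $K=N^{o(1)}$. The same construction shows that, for fixed $\alpha\geq 1$ and $\delta\in(0,1/2)$, a streaming algorithm with $N^\alpha$ bits of memory needs more than $N^{1/2-\delta}$ passes to solve linear programs with $N$ variables and $N^{O(\alpha/\delta)}$ constraints, once $N$ is large.

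## 1. Introduction

This paper asks how many times the users of a network must communicate in order to solve the following problem.

**Problem 1.1.** Let $K\ge2$ and let $C$ be the closed unit ball of $\mathbb R^N$. Let $f_i:\mathbb R^N\to\mathbb R$ $(i=1,\dots,K)$ be convex, 1-Lipschitz, and known only to user $i$. Given $\varepsilon>0$,

$$
\text{find } x\in C \text{ with } f(x)\le\min_{y\in C}f(y)+\varepsilon,\qquad\text{where } f:=\frac1K\sum_{i=1}^Kf_i .
$$

The parallel subgradient method of Hishinuma and Iiduka [8] uses the iteration

$$
x_{j+1}:=\frac1K\sum_{i=1}^KP_C(x_j-\lambda_jg_{i,j}),\qquad g_{i,j}\in\partial f_i(x_j), \tag{1.1}
$$

where $P_C$ is the projection onto $C$. Each iteration takes one round of all-to-all communication, and [8, Lemma 3.3] gives a bound of $O(\varepsilon^{-2})$ rounds. That paper contrasts (1.1) with parallel proximal algorithms, which do more local work in each round. It ends by calling for parallel algorithms that outperform the incremental subgradient method [13], in which the users act one after another. We determine how far this search can go when *any* amount of local work is allowed.

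Earlier lower bounds do not settle this question. Arjevani and Shamir [1] proved a bound of $\Omega(1/\varepsilon)$ rounds for methods that satisfy a generalized linear-span condition, and span conditions remain in use in recent work [10]. Woodworth and Srebro [23] treated methods that access each $f_i$ through subgradient and proximity oracles. Nemirovski [14] introduced the parallel oracle model, for which Bubeck et al. [3] proved a bound of $\min\{\varepsilon^{-2},\sqrt N\}$ rounds, up to logarithmic factors. Oracle bounds hide the function from the algorithm, so they do not apply to a user who knows $f_i$ completely.

Meanwhile, work in the unrestricted model of Tsitsiklis and Luo [21] has concentrated on the total number of bits [7, 22]. Lower bounds on the number of passes for linear programming are known in fixed dimension [2, 4], but they are at most logarithmic in the number of constraints.

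This paper proves that, for $\varepsilon\le10^{-7}$, every randomized method for Problem 1.1 that communicates $\exp(N^{o(1)})$ bits needs

$$
\Omega\Big(\min\Big\{\frac1\varepsilon,\ N^{1/2-o(1)}\log\frac1\varepsilon\Big\}\Big) \tag{1.2}
$$

rounds (Theorem 3.7). The same bound holds for the number of cycles of an incremental method that visits the users in a fixed order. Known parallel methods match (1.2) up to a constant when $\varepsilon\ge N^{-1/2+\delta}$, and up to $N^{o(1)}$ when $K=N^{o(1)}$ (Corollary 4.3). Thus, already for two users, the exponent $1/2$ of interior-point methods cannot be lowered by local computation or by polynomially longer messages. We also show that $1/2$ is the optimal exponent for the number of passes in linear programming with polynomial memory and polynomially many constraints (Theorem 3.8).

The proof encodes $T$ steps of pointer chasing [19] in a convex problem. Each pointer is represented by one of many nearly orthogonal vectors. Their small overlaps let a solution lose part of the encoded signal at every step. Making the overlaps smaller than $1/T$ prevents this, but it costs about $T^3$ dimensions. Our new step is to store each vector at an address computed from a hierarchy of earlier pointers. A solution can then lose signal only by placing extra mass at the correct addresses. A tree of linear inequalities bounds this extra mass by the lost signal itself. The two estimates together force the loss to vanish, and the dimension drops to $T^{2+o(1)}$.

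Section 2 describes the model and the tools. Section 3 gives the construction and proves the lower bounds. Section 4 compares them with existing methods. Section 5 summarizes the results and lists what remains open.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $r^+:=\max\{r,0\}$. Logarithms are natural unless a base is shown.

### 2.1. Subdifferentials

We use the following consequence of the subdifferential sum rule.

**Proposition 2.1.** [20, Theorem 23.8] *If $F_1,F_2:\mathbb R^D\to\mathbb R$ are convex and $x$ minimizes $F_1+F_2$, then there is $g\in\partial F_1(x)$ with $-g\in\partial F_2(x)$.*

### 2.2. Main problem

We work in the following model.

**Assumption 2.2.**

- (A1) User $i$ knows $f_i$ completely and has unlimited computing power.
- (A2) The users share a source of randomness that is independent of the functions.
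- (A3) There are $R\ge1$ rounds. In each round, each user broadcasts $S\ge1$ bits. We put $B:=KSR$.
- (A4) After the last round, user $K$ outputs a point.

A method is *parallel* if each message depends only on its sender's function, the randomness, and the messages of earlier rounds. It is *incremental* if the message of user $i$ may also depend on the messages of users $1,\dots,i-1$ in the same round. A round of an incremental method is thus a full cycle through the users, and every parallel method is incremental. A method *solves* Problem 1.1 if, for every input, its output is correct with probability at least $2/3$.

**Problem 2.3.** Under Assumption 2.2, find the least $R$ for which some method solves Problem 1.1.

We reduce from *pointer chasing*. Let $n\ge4$ be a power of two, let $U:=\{0,1\}^{\log_2n}$, and fix $\beta:U\to\{-1,1\}$ taking each value $n/2$ times. There are maps $\sigma_0,\dots,\sigma_{H-1}:U\to U$. Party 1 knows those of even index, and party 2 knows those of odd index. A start $p_0\in U$ is public, and $p_{t+1}:=\sigma_t(p_t)$. The goal is to compute $\beta(p_H)$.

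The next proposition is a form of the theorem of Nisan and Wigderson [19]; see also [24]. We include the standard proof for the version that we need.

**Proposition 2.4.** *Let $\Gamma\ge\max\{7,H,B+1\}$ and $n\ge\Gamma^{10}$. Suppose that the parties exchange simultaneous messages of prescribed lengths for at most $H-2$ rounds, using at most $B$ bits in total, and that party 2 then outputs a sign. For independent, uniformly random maps, this sign equals $\beta(p_H)$ with probability less than $2/3$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. We add empty rounds if necessary and let party 2 send its output in round $H-1$.

For $0\le r\le H-1$, let $Z_r$ consist of $p_0,\dots,p_r$ and the messages of the first $r$ rounds. We obtain $Z_r$ from $Z_{r-1}$ by adjoining, for each party, a function of $Z_{r-1}$ and that party's input. By induction, the two inputs are independent conditionally on $Z_r$.

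Let $d_r$ be the expected total variation distance between the uniform distribution and the law of $p_{r+1}$ given $Z_r$. Then $d_0=0$. For $r\ge1$, let $W$ consist of $Z_{r-1}$ and the round-$r$ message of the party that knows $\sigma_r$. Let $\delta_W(u)$ be the distance from uniform of the law of $\sigma_r(u)$ given $W$.

The rest of $Z_r$, including $p_r$, is determined by $Z_{r-1}$ and the other party's input. Conditional independence therefore gives $d_r=\mathbb E\,\delta_W(p_r)$. It also shows that $p_r$ has the same law given $W$ as given $Z_{r-1}$. Since $0\le\delta_W\le1$,

$$
d_r\le d_{r-1}+\frac1n\sum_{u\in U}\mathbb E\,\delta_W(u).
$$

The variables $\sigma_r(u)$ are independent, so their mutual informations with $W$ sum to at most the entropy of $W$. This entropy is at most $B+1+H\log n\le2\Gamma\sqrt n$. By the inequalities of Pinsker and Jensen, the last term above is at most $\Gamma^{1/2}n^{-1/4}$. Hence $d_{H-1}\le\Gamma^{3/2}n^{-1/4}\le1/7$. The output is a function of $Z_{H-1}$, so it is correct with probability at most $1/2+1/7<2/3$. ∎

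## 3. Lower bounds

We first encode $T-1$ steps of pointer chasing by linear inequalities. For a tuple $a$, we write $a|j$ for its first $j$ entries.

**Construction 3.1.**

*Step 0 (parameters).* Choose integers $L\ge1$ and $m\ge2$, and a start $p\in U$. Put

$$
T:=m^L,\qquad k:=L\log_2n,\qquad \kappa:=\min\{k,m\}\ge2,\qquad \theta:=\frac1{4m\kappa^{L-1}} .
$$

Let $q$ and $Q$ be the least powers of two with $q\ge m$ and $Q\ge5mk^L$. Identify the digits $0,\dots,m-1$ with distinct elements of the field $\mathbb F_q$.

For $a\in U^j$ with $1\le j\le L$, let $\varphi_a\in\mathbb F_2[X]$ be the polynomial whose coefficients are the bits of $a$. Its degree is less than $k$. Hence, for distinct $a,a'\in U^j$, the polynomials $\varphi_a$ and $\varphi_{a'}$ agree at fewer than $k$ points of $\mathbb F_q$, and at fewer than $k$ points of $\mathbb F_Q$. This use of polynomials to obtain small overlaps is classical [6, 9].

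*Step 1 (tree and labels).* A *node* of depth $j\in\{0,\dots,L\}$ is a string $w=(w_1,\dots,w_j)$ of digits, and $|w|:=j$. If $j<L$, its children are the strings $ws$, where $s$ is a digit. We identify the leaves with the times $0,\dots,T-1$ written in base $m$, most significant digit first. The leaves below $w$ form an interval $I_w$, whose first element is denoted by $\underline w$.

A *path* is any sequence $\omega=(p_0,\dots,p_{T-1})\in U^T$ with $p_0=p$. It gives each node $w$ of depth $j$ the *label*

$$
a_w^\omega:=\big(p_{\underline{w|1}},\dots,p_{\underline{w|j}}\big)\in U^j .
$$

For $a\in U^j$ with $j\ge1$, let $\bar a\in U^L$ be obtained by repeating the last entry of $a$. For the empty tuple, put $\bar a:=(p,\dots,p)$. The label of a child extends that of its parent, and the leaf $\underline w$ has label $\overline{a_w^\omega}$.

*Step 2 (variables).* For a node $w$ of depth $j\ge1$ and a tuple $a$ with at least $j-1$ entries, define the *address*

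$$
b(w,a):=\big(\varphi_{a|1}(w_2),\varphi_{a|2}(w_3),\dots,\varphi_{a|(j-1)}(w_j)\big)\in\mathbb F_q^{\,j-1}.
$$

A point $x\in\mathbb R^D$ has the following coordinates:

- $x[w,b]$, for each node $w$ with $|w|\ge1$ and each $b\in\mathbb F_q^{|w|-1}$;
- $x[t,b,u,v]$, for each leaf $t$, each $b\in\mathbb F_q^{L-1}$, and all $u,v\in\mathbb F_Q$;
- one further coordinate $z$.

Since $q<2m$ and $Q<10mk^L$,

$$
D+1\le2Q^2m^Lq^{L-1}\le100\,T^2m\,(2k^2)^L. \tag{3.1}
$$

Define the affine functions

$$
h_{w,a}(x):=x[w,b(w,a)],\qquad
c_{t,a}(x):=\frac1{\sqrt Q}\sum_{u\in\mathbb F_Q}x[t,b(t,a),u,\varphi_a(u)],\qquad
c_{T,a}(x):=\frac{1+\beta(a_L)z}2,
$$

where $0\le t<T$ and $a\in U^L$ in the last two formulas. At the root, put $h_{\emptyset,\emptyset}:=1$. We encode a path $\omega$ by the point

$$
x_\omega:=\sum_{|w|\ge1}\nabla h_{w,a_w^\omega}+\sum_{t<T}\nabla c_{t,a_t^\omega}+\beta(p_{T-1})\nabla z .
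$$

The summands are orthonormal, and there are fewer than $2T$ nodes. Hence $\|x_\omega\|\le2\sqrt T$.

*Step 3 (residuals).* Let $\sigma_0,\dots,\sigma_{T-2}:U\to U$ be maps. For a leaf $t$ and $a\in U^L$, we define a successor $a'\in U^L$. If $t\le T-2$ and the longest common prefix of $t$ and $t+1$ has length $j$, put

$$
a':=(a_1,\dots,a_j,\sigma_t(a_L),\dots,\sigma_t(a_L)).
$$

If $t=T-1$, put $a':=a$. We also put $a_T^\omega:=a_{T-1}^\omega$. Then the successor of $a_t^\omega$ is $a_{t+1}^\omega$ whenever $t=T-1$ or $p_{t+1}=\sigma_t(p_t)$.

The *residuals* are the following affine functions:

$$
\begin{aligned}
&\text{(R0)}&&1-c_{0,(p,\dots,p)},\\
&\text{(R1)}&&\frac1m\Big(\sum_{s=0}^{m-1}h_{ws,a}-\kappa h_{w,a}-(m-\kappa)c_{\underline w,\bar a}\Big)&&(|w|<L,\ a\in U^{|w|}),\\
&\text{(R2)}&&c_{t,a}-h_{t,a}&&(t<T,\ a\in U^L),\\
&\text{(R3)}&&c_{t,a}-c_{t+1,a'}-\theta\,(h_{t,a}-c_{t,a})&&(t<T,\ a\in U^L).
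\end{aligned}
$$

Suppose that each map is owned by one of two parties, according to a public pattern. The residuals (R3) with $t\le T-2$ belong to the owner of $\sigma_t$. All other residuals are independent of the maps and belong to party 1.

Let $\Omega_i$ be the set of paths satisfying $p_{t+1}=\sigma_t(p_t)$ for every map $\sigma_t$ of party $i$. Party $i$ knows $\Omega_i$. The intersection $\Omega_1\cap\Omega_2$ consists of a single path $\omega^*$, the true sequence of pointers.

The *residuals of a path $\omega$* are (R0) and the functions (R1)–(R3) in which $a$ is the label given by $\omega$, with $a'$ replaced by $a_{t+1}^\omega$. There are at most $3T$ of them, and they do not depend on the maps. Let $V_\omega^i$ be the sum of the positive parts of those assigned to party $i$ by the rule above, and put $V_\omega:=V_\omega^1+V_\omega^2$.

The first lemma shows that each party's residuals are nonpositive at all of that party's candidate points.

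**Lemma 3.2.** *If $\omega\in\Omega_i$, then every residual of party $i$ is nonpositive at $x_\omega$. Consequently, $V_{\omega'}^i(x_\omega)=0$ for all $\omega,\omega'\in\Omega_i$. Moreover, $V_\omega(x_\omega)=0$ for every path $\omega$.*

*Proof.* We evaluate all functions at $x_\omega$. The functions $h$ and $c$ then lie in $[0,1]$, and those carrying the labels of $\omega$ equal $1$. So all residuals of $\omega$ vanish, which proves the last assertion. When $\omega\in\Omega_i$, this also covers every residual of party $i$ that carries a label of $\omega$. It remains to treat the other labels.

Let $1\le|w|<L$ and $a\ne a_w^\omega$. By the definition of addresses, $h_{ws,a}$ equals $h_{w,a}$ if $\varphi_a(s)=\varphi_{a_w^\omega}(s)$, and it equals $0$ otherwise. The first case occurs for at most $\kappa$ digits. Hence $\sum_sh_{ws,a}\le\kappa h_{w,a}$, and (R1) is nonpositive.

Let $t$ be a leaf and $a\ne a_t^\omega$. Then $c_{t,a}\le(k/Q)h_{t,a}$, so (R2) is nonpositive. Rearranging gives

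$$
c_{t,a}\le\frac k{Q-k}(h_{t,a}-c_{t,a})\le\theta\,(h_{t,a}-c_{t,a}).
$$

Since $c_{t+1,a'}\ge0$, (R3) is nonpositive.

Finally, if $\omega'\in\Omega_i$, then the functions occurring in $V^i_{\omega'}$ are residuals of party $i$. This gives the second assertion. ∎

The next lemma is the key estimate. It shows that the signal $c_t$ survives all $T$ steps, although $\theta$ may be much larger than $1/T$.

**Lemma 3.3.** *For every path $\omega$, every $x\in\mathbb R^D$, and every $t\in\{0,\dots,T\}$,*

$$
c_{t,a_t^\omega}(x)\ge1-3V_\omega(x).
$$

*In particular, $\beta(p_{T-1})\,z\ge1-6V_\omega(x)$.*

*Proof.* Write $c_t:=c_{t,a_t^\omega}(x)$ and $h_w:=h_{w,a_w^\omega}(x)$. Define the extra mass at $w$, its total at depth $j$, and the total loss of signal by

$$
J_w:=h_w-c_{\underline w},\qquad \Sigma_j:=\sum_{|w|=j}J_w,\qquad \Lambda:=\sum_{t<T}(c_t-c_{t+1})^+ .
$$

Let $r_w$ and $e_t$ be the values of the residuals (R1) and (R3) of $\omega$. The values of (R0) and (R2) are $J_\emptyset$ and $-J_t$.

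Let $|w|<L$. The address of $ws$ uses only the first $|w|$ entries of a label, so $h_{ws,a_w^\omega}(x)=h_{ws}$. The definition of $r_w$ therefore gives

$$
\sum_sJ_{ws}=\kappa J_w+mr_w+\sum_s\big(c_{\underline w}-c_{\underline{ws}}\big).
$$

By telescoping, each term of the last sum is at most $\sum_{t\in I_w}(c_t-c_{t+1})^+$. The intervals $I_w$ of one depth are disjoint, so

$$
\Sigma_{j+1}\le\kappa\Sigma_j+m\Lambda+m\sum_{|w|=j}r_w^+ .
$$

We iterate this inequality and use $1+\kappa+\dots+\kappa^{L-1}\le2\kappa^{L-1}$ and $\kappa\le m$. By the choice of $\theta$,

$$
\theta\,\Sigma_L\le\frac14J_\emptyset^++\frac12\Lambda+\frac14\sum_{|w|<L}r_w^+ . \tag{3.2}
$$

On the other hand, $c_t-c_{t+1}=e_t+\theta J_t$ and $J_t^+=J_t+(-J_t)^+$. Hence

$$
\Lambda\le\sum_{t<T}e_t^++\theta\sum_{t<T}(-J_t)^++\theta\,\Sigma_L. \tag{3.3}
$$

Inequalities (3.2) and (3.3) give $\Lambda\le V_\omega(x)+\Lambda/2$, that is, $\Lambda\le2V_\omega(x)$. Therefore

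$$
1-c_t\le(1-c_0)^++\Lambda\le3V_\omega(x).
$$

The last assertion is the case $t=T$. ∎

### 3.1. Moderate accuracy

To obtain the order $1/\varepsilon$, we need a sharp Lipschitz bound.

**Lemma 3.4.** *Each $V_\omega^i$ is convex and $6\sqrt T$-Lipschitz.*

*Proof.* Convexity is clear. A subgradient is a combination, with weights in $[0,1]$, of the gradients of the residuals of $\omega$. We expand it in the orthonormal summands of $x_\omega$.

The coefficient of each $\nabla h_{w,a_w^\omega}$ has absolute value at most $2$, and that of $\nabla z$ at most $1/2$. The coefficient of $\nabla c_{t,a_t^\omega}$ has absolute value at most $3+\nu_t$, where $\nu_t$ counts the nodes $w$ with $|w|<L$ and $\underline w=t$.

For $1\le j\le L$, exactly $T/m^j$ leaves satisfy $\nu_t\ge j$. Thus $\sum_t\nu_t^2\le T\sum_{j\ge1}(2j-1)2^{-j}=3T$. The squared norm of the subgradient is at most

$$
8T+\tfrac14+\big(3\sqrt T+\sqrt{3T}\big)^2\le36T. \qquad ∎
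$$

Put $y_\omega:=x_\omega/(4\sqrt T)$, so that $\|y_\omega\|\le1/2$, and define

$$
F_i(y):=\frac1{60T}\max_{\omega\in\Omega_i}V_\omega^i\big(4\sqrt T\,y\big)\qquad(i=1,2). \tag{3.4}
$$

Party $i$ knows $F_i$, which is convex and 1-Lipschitz by Lemma 3.4. Lemma 3.2 gives $F_1(y_{\omega^*})=F_2(y_{\omega^*})=0$. Choosing $\omega=\omega^*$ in both maxima and applying Lemma 3.3, we obtain

$$
F_1(y)+F_2(y)<\frac1{360T}\quad\Longrightarrow\quad\text{the $z$-coordinate of $y$ has sign }\beta(p_{T-1}), \tag{3.5}
$$

where $p_{T-1}$ is the last entry of $\omega^*$. Thus an accuracy of order $1/T$ reveals the outcome of $T-1$ steps.

### 3.2. High accuracy

To gain the factor $\log(1/\varepsilon)$, we place a smaller copy of the problem near each $y_\omega$. Such rescaling is familiar from oracle lower bounds [15]. Here neither party knows which $y_\omega$ is the correct one, and the next lemma removes this obstacle. Put $s_1:=1$ and $s_2:=-1$.

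**Lemma 3.5.** *For each path $\omega$ there is a $(1/2)$-Lipschitz affine function $\ell_\omega$, independent of the maps, such that $\ell_\omega(y_\omega)=0$ and*

$$
s_i\,\ell_\omega(y_{\omega'})\le-\frac1{720T^2}\qquad\text{for } i=1,2\text{ and all distinct }\omega,\omega'\in\Omega_i .
$$

*Proof.* Let $\psi_\omega:=\frac1{3T}\sum_{t<T}(1-c_{t,a_t^\omega})$. This affine function is 1-Lipschitz and vanishes at $x_\omega$. By Lemma 3.3, $\psi_\omega\le V_\omega$.

If $\omega'\ne\omega$, the two paths give different labels to some leaf $t$, and then $c_{t,a_t^\omega}(x_{\omega'})\le k/Q\le1/2$. All other terms of $\psi_\omega(x_{\omega'})$ are nonnegative. So $\psi_\omega(x_{\omega'})\ge1/(6T)$.

The two convex functions $V_\omega^i-\psi_\omega/2$ vanish at $x_\omega$, and their sum is nonnegative. Proposition 2.1 gives a vector $g_\omega$, which we choose independently of the maps, such that

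$$
s_i\langle g_\omega,x-x_\omega\rangle\le V_\omega^i(x)-\tfrac12\psi_\omega(x)\qquad(x\in\mathbb R^D,\ i=1,2).
$$

Lemma 3.4 gives $\|g_\omega\|\le7\sqrt T$. For distinct $\omega,\omega'\in\Omega_i$, Lemma 3.2 shows that the right side is at most $-1/(12T)$ at $x=x_{\omega'}$. It suffices to put $\ell_\omega(y):=\langle g_\omega,4\sqrt T\,y-x_\omega\rangle/(60T)$. ∎

**Lemma 3.6.** *Let $N\ge D+1$, let $P\ge1$ be an integer, and put $H:=P(T-1)$ and $\rho:=(60T)^{-2}$. Consider a start $p_0$ and maps $\sigma_0,\dots,\sigma_{H-1}$, divided between the parties according to a public pattern, and let $p_{t+1}:=\sigma_t(p_t)$. There are convex 1-Lipschitz functions $F_1,F_2$ on $\mathbb R^N$ with the following properties.*

1. *$F_i$ depends only on $p_0$ and the maps of party $i$, and $|F_i(0)|\le1$.*
2. *There is $y^*\in C$ with $F_1(y^*)+F_2(y^*)=0$.*
3. *If $y\in\mathbb R^N$ and $F_1(y)+F_2(y)<\rho^{2(P-1)}/(360T)$, then the last coordinate of $y$ has sign $\beta(p_H)$.*

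*Proof.* We use induction on $P$. For $P=1$, we take (3.4), with $z$ as the last coordinate and with the unused coordinates ignored. The three properties follow from Section 3.1.

Let $P\ge2$. We apply Construction 3.1 to $p_0$ and the first $T-1$ maps, this time placing $\mathbb R^D$ in the first $N-1$ coordinates. Each $y_\omega$ then has last coordinate $0$.

For $u\in U$, let $G_1^u,G_2^u$ be given by the induction hypothesis for the remaining maps and the start $u$. Write $e(\omega)$ for the last entry of $\omega$, and define

$$
F_i(y):=\max_{\omega\in\Omega_i}\Big\{s_i\ell_\omega(y)+\rho^2G_i^{e(\omega)}\Big(\frac{y-y_\omega}\rho\Big)\Big\}. \tag{3.6}
$$

This function is convex, $(1/2+\rho)$-Lipschitz, and known to party $i$. For $y\in C$, the second term in the braces has absolute value at most $\rho^2+3\rho/2\le2\rho$. In particular, $|F_i(0)|\le1/4+2\rho\le1$. This proves property 1.

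Put $u:=e(\omega^*)$. Choose $\hat y\in C$ with $G_1^u(\hat y)+G_2^u(\hat y)=0$, and let $y^*:=y_{\omega^*}+\rho\hat y\in C$. At $y^*$, the expression in (3.6) for $\omega^*$ is at least $-\rho/2-2\rho=-5\rho/2$. By Lemma 3.5, the expression for any other $\omega\in\Omega_i$ is at most $-5\rho+\rho/2+2\rho=-5\rho/2$. Both maxima are therefore attained at $\omega^*$. The affine terms cancel in $F_1+F_2$, which proves property 2.

For every $y$, choosing $\omega^*$ in both maxima gives

$$
F_1(y)+F_2(y)\ge\rho^2\,(G_1^u+G_2^u)\Big(\frac{y-y_{\omega^*}}\rho\Big).
$$

The last coordinates of $y$ and $(y-y_{\omega^*})/\rho$ have the same sign. Hence property 3 follows from the induction hypothesis. ∎

We can now prove the main theorem.

**Theorem 3.7.** *There is an absolute constant $\gamma>0$ with the following property. Let $N\ge3$, $K\ge2$, and $0<\varepsilon\le10^{-7}$. If a parallel or incremental method satisfying Assumption 2.2 solves Problem 1.1, then*

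$$
R\ge \gamma\min\Big\{\frac1\varepsilon,\ A\log\frac1\varepsilon\Big\},\qquad
A:=\Big\lfloor\sqrt N\exp\Big(-25\sqrt{\log N\cdot\log\log(16NB)}\Big)\Big\rfloor .
$$

*In particular, (1.2) holds if $\log B\le N^{o(1)}$.*

*Proof.* Put $\Gamma:=16NB$, $\lambda:=\log\log\Gamma\ge1$, and $\xi:=\sqrt{\lambda\log N}\ge1$. We may assume that $A\ge1$. Then $\lambda\le\log N$, and so $\lambda\le\xi$.

*Choice of parameters.* Let

$$
\tau:=\min\Big\{\sqrt Ne^{-14\xi},\ \frac1{1100\,\varepsilon}\Big\}.
$$

We have

$$
\sqrt Ne^{-14\xi}\ge Ae^{11\xi}\ge e^9A\log N. \tag{3.7}
$$

Together with $\varepsilon\le10^{-7}$, this gives $\tau\ge e^9$. Let $n$ be the least power of two with $n\ge\Gamma^{10}$, and put

$$
L:=\big\lceil\sqrt{(\log\tau)/\lambda}\,\big\rceil,\qquad m:=\lfloor\tau^{1/L}\rfloor .
$$

Since $L\le1+\sqrt{\log\tau}$ and $\sqrt{\log\tau}\ge3$, we have $\tau^{1/L}\ge\exp(\sqrt{\log\tau}-1)\ge L+2$. Hence $m>L$ and $(1+1/m)^L\le e$, so

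$$
\tau/e\le T\le\tau .
$$

Next, $L\le\log\Gamma$ and $\log_2n\le16\log\Gamma$, which imply $\log(2k^2)\le11\lambda$. Also, $\log m\le\xi$ and $L\lambda\le\xi+\lambda\le2\xi$. By (3.1),

$$
D+1\le100\,\tau^2e^{23\xi}\le\tau^2e^{28\xi}\le N .
$$

Let $P$ be the largest integer with $1080\,T\varepsilon<\rho^{2(P-1)}$. The choice of $\tau$ ensures that $P\ge1$. By maximality, $\rho^{2P+1}\le1080\,T\rho\,\varepsilon\le\varepsilon$. Since $\log(1/\rho)\le\log(3600N)\le9\log N$, we obtain

$$
P\ge\frac{\log(1/\varepsilon)}{27\log N}. \tag{3.8}
$$

*Reduction.* We claim that $P(T-1)\le2R+1$. Suppose not. Let $P'\le P$ be the least positive integer for which $H:=P'(T-1)\ge2R+2$. Then $H\le2R+T\le\Gamma$.

Given an instance of pointer chasing with $H$ maps, form $F_1,F_2$ by Lemma 3.6 with $P'$ in place of $P$. Give $F_1$ to the first $\lfloor K/2\rfloor$ users and $F_2$ to the next $\lfloor K/2\rfloor$ users. If $K$ is odd, give the zero function to the last user. Then $f=\chi(F_1+F_2)$ with $\chi\ge1/3$.

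By property 2, a correct output $y$ satisfies

$$
F_1(y)+F_2(y)\le3\varepsilon<\frac{\rho^{2(P'-1)}}{360T}.
$$

By property 3, it determines $\beta(p_H)$.

Party 1 simulates the first $\lfloor K/2\rfloor$ users, and party 2 simulates the others. One round of the method takes at most two rounds between the parties. They therefore compute $\beta(p_H)$ with probability at least $2/3$, using at most $B$ bits and $2R\le H-2$ rounds. This contradicts Proposition 2.4 and proves the claim.

Since $T\ge4$, the claim gives $R\ge PT/4\ge P\tau/(4e)$. If $\tau=1/(1100\varepsilon)$, this is $\Omega(1/\varepsilon)$. Otherwise, (3.7) and (3.8) show that it is $\Omega(A\log(1/\varepsilon))$.

Finally, $\log B\le N^{o(1)}$ implies $\lambda=o(\log N)$, and hence $A=N^{1/2-o(1)}$. ∎

### 3.3. Linear programming

A *streaming algorithm* reads the constraints of a linear program in a given order, possibly several times, and retains a bounded number of bits between consecutive constraints. For fixed $L$, Construction 3.1 has only polynomially many residuals, which leads to the following result.

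**Theorem 3.8.** *Fix $\alpha\ge1$ and $\delta\in(0,1/2)$. For all sufficiently large $N$, there is a family of linear programs with $N$ variables such that:*

- *each program has $N^{O(\alpha/\delta)}$ constraints, with integer coefficients of $O(\log N)$ bits;*
- *each feasible set lies in $[-2,2]^N$ and contains a ball of radius $1/(108N)$;*
- *each optimal value is at least $1/2$ or at most $-1/2$;*
- *every randomized streaming algorithm with $N^\alpha$ bits of memory that finds the sign of the optimal value, with probability at least $2/3$ on each program, makes more than $N^{1/2-\delta}$ passes.*

*Proof.* Put $L:=\lceil1/\delta\rceil$, $m:=\lfloor N^{1/(2L+2)}\rfloor$, and $\Gamma:=N^{\alpha+1}$. Let $n$ be the least power of two with $n\ge\Gamma^{10}$. Then $k=O(\log N)$. For large $N$, (3.1) gives $D\le N$, and $T\ge N^{1/2-\delta/2}$.

In Construction 3.1, replace each variable $x[t,b,u,v]$ by $Q^{-1/2}$ times a new variable, and add unused variables to reach dimension $N$. In these coordinates, $x_{\omega^*}$ has entries in $\{-1,0,1\}$. Consider the program

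$$
\text{minimize } z\quad\text{subject to } x\in[-2,2]^N\text{ and } r(x)\le\frac1{36T}\text{ for every residual } r .
$$

It has at most $3Tn^L+2N=N^{O(\alpha/\delta)}$ constraints. Since $m,Q,T$, and $1/\theta$ are integers not exceeding $N$, clearing denominators gives coefficients of $O(\log N)$ bits.

Every residual is 3-Lipschitz, so Lemma 3.2 shows that the ball of radius $1/(108T)$ around $x_{\omega^*}$ is feasible. Every feasible point satisfies $V_{\omega^*}\le1/12$. By Lemma 3.3, it satisfies $\beta(p_{T-1})z\ge1/2$. This proves the first three assertions and shows that the optimal value has sign $\beta(p_{T-1})$.

List the box constraints and the constraints of party 1 before those of party 2. By exchanging the memory contents, the parties simulate $R$ passes with at most $2R$ rounds and $2RN^\alpha$ bits. If $R\le N^{1/2-\delta}$ and $N$ is large, this contradicts Proposition 2.4 with $H=T-1$. ∎

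The exponent $1/2$ in Theorem 3.8 cannot be increased. Building on the method of Lee and Sidford [11], Liu et al. [12] solve linear programs to accuracy $\varepsilon$ with $N^2$ memory and $\sqrt N\log(1/\varepsilon)$ passes, both up to logarithmic factors.

## 4. Comparison with existing methods

We now compare Theorem 3.7 with two known methods. They are not new, but we must check that they work with messages of bounded length. Let $0<\varepsilon\le1/2$.

**Proposition 4.1.** *A deterministic parallel method solves Problem 1.1 with $R=\lceil3/\varepsilon\rceil$ and $S=O(N\log(N/\varepsilon))$.*

*Proof.* We use the smoothing technique of [17]. The Moreau envelope

$$
\tilde f_i(x):=\min_y\Big\{f_i(y)+\frac{\|x-y\|^2}{2\varepsilon}\Big\}
$$

is convex and satisfies $f_i-\varepsilon/2\le\tilde f_i\le f_i$. Its gradient has norm at most $1$ and is $(1/\varepsilon)$-Lipschitz. User $i$ obtains it from one proximal step.

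By [5, Theorem 2.2], the accelerated gradient method has the following guarantee for a convex function on $C$ with an $M$-Lipschitz gradient. After $R$ gradient evaluations, each with Euclidean error at most $\eta$, its objective error is at most $2M/R^2+6\eta$.

We apply this method to $\frac1K\sum_i\tilde f_i$. Each user broadcasts a gradient rounded to error $\eta=\varepsilon/24$, which takes $O(N\log(N/\varepsilon))$ bits. The final error in $f$ is at most $\varepsilon/2+2\varepsilon/9+\varepsilon/4\le\varepsilon$. ∎

**Proposition 4.2.** *A deterministic parallel method solves Problem 1.1 with $R=O(\sqrt{KN}\log(KN/\varepsilon))$ and $S=O(N^2\log(KN/\varepsilon))$.*

*Proof.* We may assume that $f_i(0)=0$. By [18, Theorem 2.5.1], user $i$ has an $O(N)$-self-concordant barrier $\phi_i$ for the set $\{(x,t_i):\|x\|<1,\ f_i(x)<t_i<3\}$.

The sum $\phi(v):=\sum_i\phi_i(x,t_i)$, where $v=(x,t_1,\dots,t_K)$, is a $\nu$-self-concordant barrier with $\nu=O(KN)$. Its domain $E$ has diameter at most $\Delta:=5\sqrt K$ and contains the open unit ball around $v_0:=(0,2,\dots,2)$. It suffices to minimize $\langle e,v\rangle:=\frac1K\sum_it_i$ over $E$ to accuracy $\varepsilon$.

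Let $\|\cdot\|_v$ be the norm defined by $\nabla^2\phi(v)$, and let $\|\cdot\|_v^*$ be its dual. We use the following standard facts [16, Sections 4.1–4.2], in which $v,v'\in E$.

- (a) $\|\nabla\phi(v)\|_v^*\le\sqrt\nu$ and $\langle\nabla\phi(v),v'-v\rangle\le\nu$.
- (b) If $r:=\|h\|_v<1$, then $v+h\in E$ and $(1-r)^2\nabla^2\phi(v)\preceq\nabla^2\phi(v+h)\preceq(1-r)^{-2}\nabla^2\phi(v)$.
- (c) $\langle\nabla\phi(v)-\nabla\phi(v'),v-v'\rangle\ge\|v-v'\|_v-1$.
- (d) If $\mu>0$ and $\|\mu e+\nabla\phi(v)\|_v^*\le1/10$, then $\langle e,v\rangle-\inf_E\langle e,\cdot\rangle\le2\nu/\mu$.

Fact (b) implies $\nabla^2\phi(v)\succeq\Delta^{-2}I$. By integration, it also gives, for every vector $g$,

$$
\|g+\nabla\phi(v+h)\|_{v+h}^*\le\frac1{1-r}\Big(\|g+\nabla\phi(v)+\nabla^2\phi(v)h\|_v^*+\frac{r^2}{1-r}\Big). \tag{4.1}
$$

The users maintain a common pair $(v,g)$ with $\|g+\nabla\phi(v)\|_v^*\le1/10$. They start from $v_0$ and a rounded value of $-\nabla\phi(v_0)$. They then change $g$ as follows.

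1. Multiply $g$ repeatedly by $1-1/(20\sqrt\nu)$ until $\|g\|\le1/(20\Delta)$.
2. Replace $g$ by $e/(20\Delta)$.
3. Multiply $g$ repeatedly by $1+1/(20\sqrt\nu)$ until $g=\mu e$ with $\mu\ge2\nu/\varepsilon$.

After each single change, $\|g+\nabla\phi(v)\|_v^*\le1/5$. By (4.1), one Newton step for $\langle g,\cdot\rangle+\phi$, computed with error at most $1/100$ in $\|\cdot\|_v$, restores the bound $1/10$. Each step takes one round, in which user $i$ broadcasts rounded values of $\nabla\phi_i$ and $\nabla^2\phi_i$. Fact (a) gives $\|\nabla\phi(v_0)\|\le\nu$, so there are $O(\sqrt\nu\log(\nu\Delta/\varepsilon))$ steps. Fact (d) gives the required accuracy.

It remains to bound the precision. Throughout the method, $\|g\|=O(\nu/\varepsilon)$. If $\|v'-v_0\|\le1/2$, then (a) gives $\|\nabla\phi(v')\|\le2\nu$, and (c) gives

$$
\|v-v'\|_v-1\le\tfrac1{10}\|v-v'\|_v+(\|g\|+2\nu)\Delta .
$$

Every unit vector is a difference of two such points $v'$. Hence $\nabla^2\phi(v)$ and its inverse have norms polynomial in $KN/\varepsilon$. The same upper bound holds for each $\nabla^2\phi_i$ and, by (a), for each $\nabla\phi_i$. So $O(\log(KN/\varepsilon))$ bits per entry suffice. ∎

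These bounds answer Problem 2.3 in the following sense.

**Corollary 4.3.** *Let $N\to\infty$, with $K\ge2$, $S$, and $\varepsilon\le10^{-7}$ depending on $N$. Suppose that $\log(KS)\le N^{o(1)}$ and $S\ge\gamma'N^2\log(KN/\varepsilon)$, where $\gamma'$ is a sufficiently large absolute constant. Let $R^*$ be the least number of rounds needed by parallel methods, or the least number needed by incremental methods.*

1. *If $\varepsilon\ge N^{-1/2+\delta}$ for a fixed $\delta>0$, then $R^*=\Theta(1/\varepsilon)$.*
2. *If $K\le N^{o(1)}$, then $R^*$ is within a factor $N^{o(1)}$ of $\min\{1/\varepsilon,\ \sqrt N\log(1/\varepsilon)\}$.*

*Proof.* Propositions 4.1 and 4.2 give the upper bounds. They also give $R^*=O(KS)$, so an optimal method satisfies $\log B\le N^{o(1)}$. Theorem 3.7 then gives the lower bounds. ∎

## 5. Conclusion and future work

We bounded the number of rounds needed to minimize an average of private convex Lipschitz functions over a ball, for methods that communicate $\exp(N^{o(1)})$ bits and are otherwise unrestricted. When $\varepsilon\ge N^{-1/2+\delta}$, additional local work improves the $O(\varepsilon^{-2})$ guarantee of the parallel subgradient method to $O(\varepsilon^{-1})$, and no further. For $N^{o(1)}$ users at higher accuracy, path following is optimal up to a factor $N^{o(1)}$. In both cases, and up to the same factors, the best parallel method needs no more rounds than the best fixed-order incremental method needs cycles, although a cycle consists of $K$ successive transmissions.

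Two questions are left open here. The first is whether the loss $\exp(O(\sqrt{\log N\log\log(NB)}))$ in Theorem 3.7 can be made polylogarithmic when $B$ is polynomial in $N$. The second concerns Theorem 3.8, where the number of constraints is a power of the memory size that grows as $\delta\to0$. We do not determine the optimal number of passes when that power is fixed.
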